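\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\err}{\operatorname{err}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Dset}{\mathrm{Det}^{\mathrm{set}}}
\newcommand{\Dwt}{\mathrm{Det}^{\mathrm{wt}}}
\newcommand{\Test}{\mathsf{Test}}
\newcommand{\Shrink}{\mathsf{Shrink}}

\title{A Factor-Two Transition in the Deterministic--Randomized\\ ERM-Oracle Gap for Thresholds on an Unknown Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li (2026) proved that a deterministic transductive learner of thresholds on an unknown order of $T$ points pays $T$ in mistakes plus ERM calls, while a randomized learner pays $O(\log T)$. That theorem assumes a consistency-type oracle, which gives up on non-realizable samples. We find the exact condition that replaces this assumption. Suppose the oracle always returns a concept whose error is at most a constant $\alpha$ times the minimum. Then the gap is exponential if and only if $\alpha\ge2$. For $\alpha>2$ the deterministic cost is still $\Theta(T)$, and for $\alpha=2$ it is $\Omega(\sqrt{T/\log T})$. For $1<\alpha<2$ it is $\exp(\Theta(\sqrt{\log T}))$. We determine it up to polylogarithmic factors for infinitely many such $\alpha$; at $\alpha=8/7$ it is $2^{\sqrt{2\log_2T}}$. With an exact minimizer, $O(\log^2T)$ calls and $O(\log T)$ mistakes suffice under every tie-breaking rule. If samples may be weighted, the same bound holds for every $\alpha<2$, while the lower bounds for $\alpha\ge2$ persist. The bound $O(\log^2T)$ is optimal up to a factor $O((\log\log T)^2)$, so randomization keeps a nearly quadratic advantage even with exact weighted ERM.
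\end{abstract}

\section{Introduction}

An online learner that reaches its concept class through an ERM oracle can submit samples that no concept fits. What happens then depends on the model. The oracle may report failure, return a concept of minimum error, or return a concept of nearly minimum error. When the true labels are realizable this may look like a minor choice, because the observed data never form such a sample.

Attias, Hanneke and Ramaswami \cite{AHR25} (AHR25 below) define both the oracle that reports failure and the one that minimizes error. Using the first, the \emph{consistency-type} oracle, they give a randomized transductive learner for thresholds on an unknown order of $T$ points with $O(\log T)$ expected mistakes and calls. Li \cite{Li26} showed that randomness is essential here. If the oracle returns the smallest consistent prefix, every deterministic learner can be forced to pay $T$ in mistakes plus calls. Li also showed that a favourable choice among consistent prefixes removes the gap. We keep the oracle's choices worst-case and ask about the other assumption: how badly must the oracle treat non-realizable samples for the gap to appear?

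\paragraph{The exact condition.}
Call an oracle an \emph{$\alpha$-ERM oracle} if its answer always has error at most $\alpha$ times the minimum. On realizable samples it is a consistency-type oracle, whatever $\alpha$ is, so the randomized learner works for all $\alpha$. The value $\alpha=1$ gives the error-minimizing oracle. The value $\alpha=T$ promises nothing on non-realizable samples and recovers the worst-case model of \cite{Li26}. We prove that, for constant $\alpha$, the deterministic cost is $T^{\Omega(1)}$ when $\alpha\ge2$ and $T^{o(1)}$ when $\alpha<2$.

\paragraph{Why the factor is two.}
A random point is likely to be central in the order. A deterministic learner has to certify that some small set contains a central point. It can label a set $A$ positive and an equally large set $B$ negative. Either the answer cuts off a noticeable part of one of the sets, which is progress, or the guarantee implies that their distribution functions along the order differ by at most about $1-1/\alpha$. If this number is below $1/2$, the median of $A$ is central in $B$. At $1/2$ the inference fails, since half of $A$ may lie at the very bottom of the order and half at the very top. Our lower bounds show that no other use of the oracle avoids this obstruction.

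\paragraph{Contributions.}
We write $M$ for mistakes and $Q$ for calls. All our learners have $M=O(\log T)$.
\begin{enumerate}[leftmargin=2em]
\item \textbf{The gap survives from factor two on (Theorem~\ref{thm:two}).} For each $\alpha>2$, deterministic learners have $M+Q=\Omega(T)$, even with arbitrary weights on the sample. For $\alpha=2$ they have $M+Q=\Omega(\sqrt{T/\log T})$.
\item \textbf{Polylogarithmic deterministic learning (Theorem~\ref{thm:polylog}).} An exact minimizer allows $Q=O(\log^2T)$ however it breaks ties. With weighted samples the same is true for each $\alpha<2$.
\item \textbf{An intermediate regime (Theorem~\ref{thm:mid}).} For unweighted samples and $1<\alpha<2$, the cost is $\exp(\Theta(\sqrt{\log T}))$. Our upper and lower bounds agree up to polylogarithmic factors along a sequence of values of $\alpha$ increasing to $2$.
\item \textbf{A gap that always remains (Theorem~\ref{thm:quad}).} Exact weighted ERM with minimal-prefix tie-breaking still requires $M+Q=\Omega((\log T/\log\log T)^2)$.
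\end{enumerate}

\paragraph{Techniques.}
The adversary of \cite{Li26} pins one point per query to an end of the order. One inversion makes a sample non-realizable, but it cannot make the minimum error large, so we need other adversaries. For $\alpha>2$ we keep a large family of hidden labelings and spend a bounded amount of its entropy per query. For $1<\alpha<2$ we pin points at random times, at rates that depend on the sizes of the queries containing them. For $\alpha=1$ we build a peak in the prefix sums that later pins cannot exceed. All upper bounds rest on the two-set test described above.

\paragraph{Organization.}
Sections~\ref{sec:model} and~\ref{sec:results} give the definitions and the theorems. Sections~\ref{sec:above}--\ref{sec:lower} outline the arguments, and Section~\ref{sec:open} says what is left open. The appendices contain the full proofs.

\subsection{Related work}

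\emph{Online learning through an oracle.} Mistake bounds go back to Littlestone \cite{Lit88}, and the transductive protocol to Ben-David, Kushilevitz and Mansour \cite{BKM97}. The closest results to ours are those of AHR25 and Li \cite{Li26}. We use Li's endpoint pins and the method of freezing an adaptive adversary into one instance. Both papers analyse transductive learning of thresholds with consistency-type and one-bit oracles. For worst-case oracles that minimize error exactly or approximately, the best deterministic guarantee we know of is the $O(T)$-call algorithm of AHR25. Wu \cite{Wu26} proves that polynomially many exact weighted ERM calls do not give the halving mistake bound for general finite classes, even with randomization. Those classes have superpolynomial size, and the result does not compare deterministic and randomized learners. Multiplicatively approximate oracles appear in the work of Kakade, Kalai and Ligett \cite{KKL09}, where the factor enters the regret benchmark. Here it affects only the number of calls.

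\emph{Sources of the tools.} Building a representative subset by repeated low-discrepancy halving is classical \cite{MWW93}, as is selecting recursively in a smaller set to obtain a pivot \cite{BFPRT73}. Our learners cannot see the set system, so they make the oracle either certify a proposed subset or cut the order. The density-restoring step in Appendix~\ref{app:two}, with its entropy potential, comes from lifting theorems in communication complexity \cite{GLMWZ16,GPW17}. Lemma~\ref{lem:parts} is a standard rounding argument in the style of Beck and Fiala \cite{BF81}.

\section{Model and conventions}
\label{sec:model}

The set $V=\{x_1,\dots,x_T\}$, $T\ge2$, and its arrival sequence are public. A total order on $V$ is hidden. The concepts are its prefixes, including $\varnothing$ and $V$, and the target is a prefix $Z$. In round $t$ the learner predicts whether $x_t\in Z$ and then sees the answer. It may call the oracle at any time.

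\paragraph{Samples and oracles.}
A \emph{weighted sample} is a pair $a,b:V\to[0,\infty)$, giving the weights of the labels $1$ and $0$. Writing $f(A)=\sum_{x\in A}f(x)$, put
\[
\err(P)=a(V\setminus P)+b(P),\qquad \OPT=\min_{P\text{ a prefix}}\err(P).
\]
A \emph{set sample} has all weights in $\{0,1\}$. It is a subset of $V\times\{0,1\}$, the type of query used in \cite{AHR25,Li26}. An \emph{$\alpha$-ERM oracle} is a function that maps each sample to a prefix $P$, given as a full label vector, with $\err(P)\le\alpha\OPT$. We call such an answer \emph{legal}.

This is convention~E of \cite{Li26} with the sentinel omitted. Labels on the sentinel add the same nonnegative constant to all errors. Hence they keep legal answers legal and do not affect our lower bounds.

\paragraph{Costs.}
Let $\Dset_\alpha(T)$ be the least worst-case value of $M+Q$ over deterministic learners that use set samples. The worst case is over orders, targets and $\alpha$-ERM oracles. Define $\Dwt_\alpha(T)$ in the same way for weighted samples. Both are nondecreasing in $\alpha$, and $\Dwt_\alpha\le\Dset_\alpha\le T$. The factor $\alpha$ is fixed and known to the learner, and implied constants may depend on it.

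A sample is realizable exactly when the answer has error zero, so one $\alpha$-ERM call simulates one consistency-type call. By AHR25 (Theorem~4.5), there is therefore, for every $\alpha$, a randomized learner with $O(\log T)$ expected mistakes and calls.

\paragraph{Two parameters.}
For $1\le\alpha<2$ put $\theta=2-2/\alpha\in[0,1)$. For $u>1$ put
\[
\phi(u)=\max_{0\le z\le1}(z-z^u)=(1-1/u)\,u^{-1/(u-1)}.
\]
The function $\phi$ is smooth and maps $(1,\infty)$ onto $(0,1)$. Its derivative is $z^u\ln(1/z)>0$, where $z$ is the maximizer. For $1<\alpha<2$ we define $\rho=\rho(\alpha)>1$ by $\phi(\rho)=\theta$.

\section{Main results}
\label{sec:results}

\begin{theorem}[Lower bounds from factor two on]
\label{thm:two}
Consider any deterministic learner that uses weighted samples.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item Let $\alpha>2$ and $g=1-H(1/\alpha)>0$, where $H$ is the binary entropy in bits. For some order, target and $\alpha$-ERM oracle,
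\[
M+2Q\ \ge\ \frac{g}{2\log_2(4/g)}\,T .
\]
\item For some order, target and $2$-ERM oracle, $M+Q=\Omega(\sqrt{T/\log T})$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Polylogarithmic deterministic learning]
\label{thm:polylog}
In each of the following cases there is a deterministic learner with $M\le6\log_2T+1$ against every $\alpha$-ERM oracle.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item For $\alpha=1$ it makes $O(\log^2T)$ calls on set samples.
\item For $1\le\alpha<2$ it makes $O((2-\alpha)^{-2}\log^2T)$ calls on weighted samples, with an absolute implied constant. Each sample has one common weight for its positive examples and one for its negative examples, both integers at most $T$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Set samples below factor two]
\label{thm:mid}
Let $1<\alpha<2$ and $\rho=\rho(\alpha)$. Then
\[
\exp\!\big(\sqrt{2\ln\rho\,\ln T}\big)\,(\log T)^{-O(1)}\ \le\ \Dset_\alpha(T)\ \le\ \exp\!\big(\sqrt{2\ln\lceil\rho\rceil\ln T}\big)\,(\log T)^{O(1)} .
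\]
The upper bound is attained with $M\le6\log_2T+1$.
\end{theorem}

The two sides agree up to polylogarithmic factors whenever $\rho$ is an integer. For example, $\phi(2)=1/4$, so $\Dset_{8/7}(T)=2^{\sqrt{2\log_2T}}(\log T)^{\pm O(1)}$.

\begin{corollary}[The exact condition]
Fix $\alpha\ge1$ and either type of sample, and let $d=\lfloor\log_2(T+1)\rfloor$ be the Littlestone dimension. The randomized cost is $O(d)$. The deterministic cost is $2^{\Omega(d)}$ if $\alpha\ge2$, and $2^{O(\sqrt d)}$ if $\alpha<2$.
\end{corollary}

\begin{theorem}[Exact weighted ERM; rule fixed in advance]
\label{thm:quad}
Let the oracle return the shortest prefix of minimum weighted error. For large $T$ and every deterministic learner, there are an order and a target on which $M\ge\lfloor T^{1/8}\rfloor$ or $Q=\Omega((\log T/\log\log T)^2)$.
\end{theorem}

On realizable samples this oracle is the minimal-prefix rule of \cite{Li26}. Theorems~\ref{thm:polylog} and~\ref{thm:quad} thus show that extending that rule to minimize error changes the deterministic cost from $T$ to $(\log T)^{2-o(1)}$.

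\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Factor & Deterministic, set samples & Deterministic, weighted & Randomized\\
\midrule
$\alpha=1$ & $(\log T)^{2-o(1)}$ & $(\log T)^{2-o(1)}$ & $O(\log T)$\\
$1<\alpha<2$ & $\exp(\Theta(\sqrt{\log T}))$ & $(\log T)^{2-o(1)}$ & $O(\log T)$\\
$\alpha=2$ & $\Omega(\sqrt{T/\log T})$ & $\Omega(\sqrt{T/\log T})$ & $O(\log T)$\\
$\alpha>2$ & $\Theta(T)$ & $\Theta(T)$ & $O(\log T)$\\
\bottomrule
\end{tabular}
\caption{Mistakes plus calls against worst-case $\alpha$-ERM oracles. The last column is in expectation and is due to AHR25.}
\end{table}

\section{The separation from factor two on}
\label{sec:above}

\paragraph{Pins and visible prefixes.}
As in \cite{Li26}, each of our adversaries keeps a state $(L,F,R)$ that partitions $V$. The list $L$ begins the order, the list $R$ ends it, and the points of $F$ are \emph{free}. Initially $F=V$. A \emph{left pin} appends a free point to $L$ and fixes its label to $1$. A \emph{right pin} prepends a free point to $R$ and fixes its label to $0$.

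A prefix is \emph{visible} if it is an initial segment of $L$, or the union of $L\cup F$ with an initial segment of $R$. Other prefixes of the final order are \emph{hidden}. A visible prefix stays visible after further pins. Our adversaries always answer with the \emph{best visible prefix}, meaning the shortest one among those of least error. They must ensure that no hidden prefix turns out to be much better.

\paragraph{Paying with entropy.}
It suffices that a $1/\alpha$ fraction of the free positive weight ends up outside the target, and a $1/\alpha$ fraction of the free negative weight ends up inside it. For $\alpha>2$ this holds for a constant fraction of any sufficiently spread-out family of labelings, whatever the weights. So each query costs the adversary $O(1)$ bits of entropy. When the family stops being spread out, the adversary pins the points responsible, and the entropy lost earlier pays for those pins. Appendix~\ref{app:two} gives the details.

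\section{Deterministic learning below factor two}

The learner shrinks an interval of the order, the \emph{window}, by cutting it with the returned prefixes. Given two sets in the window, two calls either remove a noticeable part of one of them, or certify that every interval contains the same fraction of both, up to about $\theta$.

For $\theta=0$ the learner can halve a representative set $\log T$ times with small total error. With weights it can test a small set directly against the whole window, so errors do not accumulate and any $\theta<1$ will do. With set samples the two sets must have equal size, and an error $\theta$ is lost at each level of recursion. A procedure that leaves a fraction $z$ of a small set, repeated $r$ times, then leaves a fraction $z^r+\theta$ of the large set. The recursion sustains itself when $z^r+\theta\le z$ has a solution, that is, when $r\ge\rho$. See Appendices~\ref{app:polylog} and~\ref{app:mid}.

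\section{Lower bounds below factor two}
\label{sec:lower}

\paragraph{Set samples.}
Let points be pinned at random times to random ends. If one set decays at rate $\lambda$ and another at rate $\rho\lambda$, their surviving fractions are $z$ and $z^\rho$. Their distribution functions along the order then differ by at most $\phi(\rho)/2=1-1/\alpha$, which is what the oracle may conceal. Points in tiny queries must be pinned at once, but the rate can fall by a factor $\rho$ from each scale of query size to the next. There is room for about $\sqrt{2\log_\rho T}$ scales (Appendix~\ref{app:mid}).

\paragraph{Exact minimization.}
An exact oracle maximizes a prefix sum. The adversary pins the heaviest points and two small representative parts of the free set, arranged to form a peak. Later pins are smaller, so the peak stays maximal. After $\Theta(\log T/\log\log T)$ queries the adversary passes to a block, smaller by a polylogarithmic factor, whose internal order is unconstrained. It can start afresh in this way $\Theta(\log T/\log\log T)$ times (Appendix~\ref{app:quad}).

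\section{Discussion and open problems}
\label{sec:open}

The exponential gap of \cite{Li26} does not need an oracle that refuses non-realizable samples. It needs an oracle that may lose a factor two on them. The following quantitative questions are not settled here.
\begin{itemize}
\item \textbf{The critical exponent.} At $\alpha=2$ the cost lies between $T^{1/2-o(1)}$ and $T$.
\item \textbf{Non-integer $\rho$.} The constant in the exponent of Theorem~\ref{thm:mid} is determined only for integer $\rho$.
\item \textbf{The iterated logarithm.} Theorems~\ref{thm:polylog} and~\ref{thm:quad} differ by a factor $(\log\log T)^2$.
\item \textbf{Fixed approximate rules.} The oracles in the lower bounds of Theorems~\ref{thm:two} and~\ref{thm:mid} are memoryless but depend on the learner. Does a natural rule, declared in advance, give the same bounds?
\end{itemize}

\appendix

\section{Proof of Theorem~\ref{thm:two}}
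\label{app:two}

\subsection*{1. Freezing and legality}

Since an oracle is a function of the sample, we may assume that a learner never repeats a sample. The first lemma is the freezing argument of \cite{Li26}.

\begin{lemma}[Freezing]
\label{lem:freeze}
Simulate finitely many actions of a deterministic learner, answering with visible prefixes and revealing labels only of pinned points. Then pin all remaining points, and let $Z$ be the final set $L$. If all answers are legal in the final order, then the learner repeats these actions on that order, with target $Z$ and some $\alpha$-ERM oracle.
\end{lemma}

\begin{proof}
Let the oracle return the recorded answer on each recorded sample, and an exact minimizer on every other sample. This is an $\alpha$-ERM oracle, and $Z$ agrees with the revealed labels. The claim follows by induction on the actions.
\end{proof}

\begin{lemma}[Two half-certificates]
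\label{lem:half}
Let $(L_1,F_1,R_1)$ and $(L_2,F_2,R_2)$ be states reached no later than the answer to $(a,b)$. The best visible prefix is a legal answer if
\begin{equation}
\label{eq:half}
a(V\setminus Z)\ge a(V\setminus L_1)/\alpha\qquad\text{and}\qquad b(Z)\ge b(V\setminus R_2)/\alpha .
\end{equation}
\end{lemma}

\begin{proof}
A hidden prefix $P$ satisfies $L_1\subseteq P\subseteq V\setminus R_2$. If $P\subseteq Z$, then $\err(P)\ge a(V\setminus Z)+b(L_1)\ge\err(L_1)/\alpha$. If $P\supseteq Z$, then $\err(P)\ge a(R_2)+b(Z)\ge\err(V\setminus R_2)/\alpha$. Both $L_1$ and $V\setminus R_2$ are visible.
\end{proof}

\subsection*{2. Dense families}

Let $\alpha>2$. Put $\kappa=2^{-g/2}$ and $p=\kappa\,2^{-H(1/\alpha)}=2^{-1+g/2}\in(1/2,1)$. A nonempty family $\Omega\subseteq\{0,1\}^F$ is \emph{dense} if every assignment to every $G\subseteq F$ is extended by at most $p^{|G|}|\Omega|$ members of $\Omega$.

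\begin{lemma}[Weighted balance]
\label{lem:dense}
Let $\Omega$ be dense, $f:F\to[0,\infty)$ and $y\in\{0,1\}$. At least $(1-\kappa)|\Omega|$ members $\chi\in\Omega$ satisfy $f(\chi^{-1}(y))\ge f(F)/\alpha$.
\end{lemma}

\begin{proof}
List $F$ by decreasing $f$ and read each $\chi$ as a string. Call a nonempty string $\xi$ \emph{deficient} if fewer than $|\xi|/\alpha$ of its entries equal $y$. The function $f$ is a nonnegative combination of indicators of initial segments of the list. Hence the required inequality holds if no initial segment of $\chi$ is deficient.

Let $\Xi$ be the set of deficient strings with no deficient proper initial segment. It is prefix-free. Consider independent bits that equal $y$ with probability $1/\alpha<1/2$. They begin with a given $\xi\in\Xi$, having $j<|\xi|/\alpha$ entries $y$, with probability
\[
(1/\alpha)^j(1-1/\alpha)^{|\xi|-j}\ \ge\ 2^{-H(1/\alpha)|\xi|}.
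\]
These events are disjoint, so $\sum_{\xi\in\Xi}2^{-H(1/\alpha)|\xi|}\le1$. By density, the fraction of $\Omega$ that begins with a member of $\Xi$ is at most
\[
\sum_{\xi\in\Xi}p^{|\xi|}=\sum_{\xi\in\Xi}\kappa^{|\xi|}2^{-H(1/\alpha)|\xi|}\le\kappa .\qedhere
\]
\end{proof}

\subsection*{3. Proof of part (a)}

The adversary keeps a dense family $\Omega$ of candidate labelings of $F$, initially $\{0,1\}^V$. To \emph{filter by $(f,y)$}, it first discards the members that violate the inequality of Lemma~\ref{lem:dense}. It then restores density as follows. While some assignment to a set $G$ is extended by more than $p^{|G|}|\Omega|$ members, it pins $G$ according to that assignment, keeps only those members, and restricts them to the new free set. Such a $G$ is nonempty, so this terminates.

Consider the potential
\[
\Phi=\log_2\big(|\Omega|\,p^{|F|}\big).
\]
Restoring density does not decrease $\Phi$. Concavity gives $1-\kappa\ge g/4$ for $0<g\le1$, so one filter decreases $\Phi$ by at most $\log_2(4/g)$.

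On a query $(a,b)$ the adversary filters by $(a,0)$, then by $(b,1)$, and returns the best visible prefix. On a prediction $\hat y$ for a free point $x$ it filters by $(\mathbf 1_{\{x\}},1-\hat y)$. All survivors give $x$ the label $1-\hat y$. Since $p<1$, restoring density pins $x$, and the prediction is a mistake. The simulation stops after the last prediction or after $T$ calls. Any remaining free points are pinned according to a member of $\Omega$.

The final labeling extends a survivor of every filter. For a given query, let $F_1$ and $F_2$ be the free sets at the start of its two filters. Then $a(F_1\setminus Z)\ge a(F_1)/\alpha$ and $b(F_2\cap Z)\ge b(F_2)/\alpha$. Adding $a(R_1)$ and $b(L_2)$, respectively, gives \eqref{eq:half}. So all answers are legal and Lemma~\ref{lem:freeze} applies.

If $T$ calls were made, the bound is immediate. Otherwise $F$ ends empty, so $\Phi$ has gone from $gT/2$ to $0$. There were at most $M+2Q$ filters, which proves (a). \qed

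\subsection*{4. Proof of part (b)}

Draw independent fair labels for all points, and make every pin on the side given by the point's label. Put $k=\lceil4\sqrt{T\ln T}\rceil$. On a query $(a,b)$, pin the $k$ free points with largest $a$, reaching $(L_1,F_1,R_1)$. Then pin the $k$ free points with largest $b$, reaching $(L_2,F_2,R_2)$, and return the best visible prefix. On a prediction for a free point, pin that point.

Call these two kinds of action \emph{steps}, and stop after $q=\lfloor T/(2k)\rfloor$ of them. At least $2k$ points are free before each step, so the learner cannot finish earlier. Given the history, the labels of free points are independent and fair. Thus each step is a call, or is a mistake with conditional probability $1/2$. Hence $M+Q\ge q/2$ with probability at least $1/2$.

Fix a query and condition on the preceding history. Among the first $k$ points pinned, let $\tau$ be the least value of $a$, and let $N$ be the number pinned right. Then $a(R_1)\ge\tau N$, so the first inequality of \eqref{eq:half} with $\alpha=2$ follows from
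\[
Y:=\tau N/2+a(F_1\setminus Z)-a(F_1)/2\ \ge\ 0 .
\]
If $\tau=0$ then $Y=0$. Otherwise $Y$ has mean $\tau k/4$ and is a sum of at most $T$ independent terms, each with range at most $\tau$. Hoeffding's inequality gives $\Pr(Y<0)\le e^{-k^2/(8T)}\le T^{-2}$. The second inequality of \eqref{eq:half} is symmetric. So all answers are legal except with probability $2q/T^2\le1/T$. For large $T$ some outcome has legal answers and $M+Q\ge q/2$, and we apply Lemma~\ref{lem:freeze} to it. \qed

\section{Proof of Theorem~\ref{thm:polylog}}
\label{app:polylog}

\subsection*{1. The window game}

In the \emph{window game} a player holds an interval $W$ of the order, initially $V$, and calls the oracle. Whenever an answer $P$ splits $W$ into two nonempty parts, an opponent replaces $W$ by $W\cap P$ or by $W\setminus P$. The game ends when $|W|=1$.

\begin{lemma}[From windows to predictions]
\label{lem:window}
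Suppose a deterministic strategy ends the window game within $N$ calls for every order, $\alpha$-ERM oracle and opponent. Then a deterministic learner using the same type of samples has $Q\le2N+2\log_2T$ and $M\le6\log_2T+1$.
\end{lemma}

\begin{proof}
The learner stores a position of the game such that all points below its window $W$ are positive and all points above $W$ are negative. Put $\beta=\lceil N/\log_2T\rceil$. While $|W|\ge2$ it performs the following \emph{stage}.

It continues the game for $\beta$ calls, or to the end, playing the opponent itself and always keeping a larger part. This cuts $W$ into consecutive pieces in a known order. Each piece is the window of a known later position: a discarded piece belongs to the position in which the opponent would have kept it. Every discarded piece has size at most $|W|/2$.

The learner then locates the target among the pieces, starting from $U=W$. While $U$ has several pieces, it takes a piece $J$ with at most half of $U$ on each side and proceeds as follows.
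\begin{enumerate}[leftmargin=2em]
\item It predicts $1$ exactly on the points below $J$, until a mistake occurs. If the mistake is below $J$, it replaces $U$ by the part of $U$ below $J$. Otherwise all points below $J$ are positive, and it goes to step~2.
\item It predicts $0$ exactly on the points above $J$, until a mistake occurs. If the mistake is above $J$, it replaces $U$ by the part of $U$ above $J$. Otherwise all points above $J$ are negative, and it sets $U=J$.
\end{enumerate}
Points below $U$ remain known positive and points above $U$ known negative. Each iteration costs at most two mistakes, and it halves $U$ or ends the search. So the search reaches a piece $W'$ with at most $2+2\log_2(|W|/|W'|)$ mistakes. The learner stores the position of $W'$.

A stage halves the window or advances the stored position by $\beta$ calls. Hence there are at most $\log_2T+N/\beta\le2\log_2T$ stages. They use at most $2\beta\log_2T$ calls and, by telescoping, at most $6\log_2T$ mistakes. A singleton window costs at most one more mistake.
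\end{proof}

\subsection*{2. Testing two sets}

Let $\mu_A$ be the uniform probability measure on $A$, and fix a tolerance $\delta\in(0,1)$. For nonempty $A,B\subseteq W$, which may overlap, $\Test(A,B)$ submits the samples $(\mu_A,\mu_B)$ and $(\mu_B,\mu_A)$. It \emph{passes} if the resulting window $W'$ has $\mu_A(W')\ge1-\delta$ and $\mu_B(W')\ge1-\delta$. Scaling a sample does not change which answers are legal. So the weights can be taken to be $|B|$ and $|A|$, and when $|A|=|B|$ the test uses set samples.

\begin{lemma}[Cut or certify]
\label{lem:test}
If $\Test(A,B)$ passes, then $|\mu_A(I)-\mu_B(I)|\le\theta+2\delta$ for every interval $I$ of the order.
\end{lemma}

\begin{proof}
Each answer contains $W'$ or is disjoint from it, so its error is at least $1-\delta$. Both samples therefore have $\OPT\ge1/\alpha-\delta$. The errors of a prefix $P$ on the two samples are $1\pm(\mu_A(P)-\mu_B(P))$. Hence $|\mu_A(P)-\mu_B(P)|\le\theta/2+\delta$. An interval is a difference of two prefixes.
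\end{proof}

To \emph{compare} distinct $x,y\in W$ means to run $\Test(\{x\},\{y\})$. One of the two samples is realizable, so its answer separates $x$ from $y$. At least one of the two points then leaves the window.

\subsection*{3. Proof of part (a)}

Here $\theta=0$. Take $\delta=1/(8\log_2T)$. A window of fewer than $32$ points is finished by comparisons. We show how to halve a window of size $n\ge32$ with $O(\log T)$ calls. Lemma~\ref{lem:window} then gives the result.

Start with $A=W$ and $j=0$, and repeat the following while $2^j|A|>n/4$.
\begin{itemize}[leftmargin=2em]
\item If $|A|\ge32$, test two disjoint subsets $A',A''\subseteq A$ of size $\lfloor|A|/2\rfloor$. If the test passes, replace $A$ by $A'$ and increase $j$ by one.
\item If instead $|A|<32$, compare two points of $A$.
\item In either case, finish by replacing $A$ with $A\cap W$.
\end{itemize}
The quantity $2^j|A|$ starts at $n$ and never increases. Since $j$ grows only when $|A|\ge32$, we always have $2^j\le n/16$. In particular $|A|>4$ at the start of each iteration.

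We claim that every interval $I\subseteq W$ satisfies
\[
|I|\ \le\ 2^j|A\cap I|+j\delta n+2^j .
\]
This holds initially, and intersecting $A$ with the window preserves it. After a passed test, Lemma~\ref{lem:test} gives $|A\cap I|\le2|A'\cap I|+\delta|A|+1$. Multiplying by $2^j$ proves the claim for $j+1$. At termination, the choice $I=W$ gives $|W|\le n/4+n/8+n/16<n/2$.

At most $\log_2T$ tests pass. A failed test multiplies $2^j|A|$ by at most $1-\delta/3$, so $O(1/\delta)$ tests fail. There are fewer than $32$ comparisons. \qed

\subsection*{4. Proof of part (b)}

Take $\delta=(1-\theta)/5=(2-\alpha)/(5\alpha)$. A window of fewer than $1/\delta$ points is finished by comparisons. We show how to shrink any other window by a factor $1-\delta$ with $O(\delta^{-1}\log T)$ calls. Repeating this $O(\delta^{-1}\log T)$ times ends the game, and Lemma~\ref{lem:window} applies.

Start with $A=W$. While $|A|\ge1/\delta$, run $\Test(A,W)$. If it removes more than a $\delta$ fraction of the window, we are done. Otherwise, delete $\lfloor\delta|A|\rfloor$ arbitrary points from $A$ if the test passed, and in any case intersect $A$ with the new window. Each iteration multiplies $|A|$ by at most $1-\delta/2$. Once $|A|<1/\delta$, make comparisons until at most one point of $A$ lies in the window. Call the resulting window $W^*$.

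Let $(A_0,W_0)$ be the arguments of the last test that passed, or the initial pair $A_0=W_0$ if none did. Since then, at most $\delta|A_0|$ points have been deleted from $A$ while still in the window. Hence $|A_0\cap W^*|\le\delta|A_0|+1\le2\delta|A_0|$. By Lemma~\ref{lem:test}, or trivially if $A_0=W_0$,
\[
\mu_{W_0}(W^*)\le\theta+4\delta=1-\delta .
\]
So the window has shrunk by the required factor. \qed

\section{Proof of Theorem~\ref{thm:mid}}
\label{app:mid}

Throughout, $1<\alpha<2$ is fixed and $T$ is sufficiently large. The upper and lower bounds use separate parameters.

\subsection*{1. The upper bound}

Let $r=\lceil\rho\rceil$, and let $z_0\in(0,1)$ maximize $z-z^r$. Then $z_0^r+\theta\le z_0$ and $rz_0^{r-1}=1$. Put
\[
\delta=(\ln T)^{-2},\quad h=\big\lceil\sqrt{2\log_rT}\,\big\rceil,\quad z_j=z_0+4j\delta,\quad n_0=\lceil\delta^{-2}\rceil,\quad n_j=r^jn_{j-1}.
\]
Then $n_h\ge T$ and $z_h=z_0+o(1)$. For $1\le j\le h$, Taylor's theorem gives $z_{j-1}^r\le z_0^r+4(j-1)\delta+r^2(4h\delta)^2$. The last term is at most $\delta$, so
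\begin{equation}
\label{eq:z}
z_{j-1}^r+\theta+3\delta\le z_j .
\end{equation}

\begin{lemma}[Recursive shrinking]
For $0\le j\le h$ there is a procedure $\Shrink_j(A)$, defined for $A\subseteq W$ with $|A|\le n_j$, after which $|A\cap W|\le\max\{1,z_j|A|\}$. It makes at most $8(j+1)r^j\delta^{-2}$ calls, all on set samples.
\end{lemma}

\begin{proof}
If $|A|\le n_0$, at most $n_0$ comparisons suffice. This covers $j=0$. Otherwise put $m=\min\{n_{j-1},\lfloor\delta|A|\rfloor\}$, so that $m\ge\lfloor1/\delta\rfloor$. Start with an empty \emph{probe} $G$ and with all points \emph{uncovered}. While $A\cap W$ has at least $m$ uncovered points, do the following.
\begin{enumerate}[leftmargin=2em]
\item Choose a set $B$ of $m$ uncovered points of $A\cap W$.
\item Replace $G$ by an $m$-element subset of $A\cap W$ that contains $G\cap W$.
\item Run $\Test(G,B)$, and declare $B$ covered if the test passes.
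\end{enumerate}
After the loop, run $\Shrink_{j-1}(G\cap W)$ a total of $r$ times, each time with the current window.

Let $W^*$ be the final window. By induction the last probe satisfies $|G\cap W^*|\le\max\{1,z_{j-1}^rm\}=z_{j-1}^rm$. Every earlier probe $G'$ has $m$ points and satisfies $G'\cap W^*\subseteq G$, by step~2. So $\mu_{G'}(W^*)\le z_{j-1}^r$ for all probes at once. By Lemma~\ref{lem:test}, every covered block has $\mu_B(W^*)\le z_{j-1}^r+\theta+2\delta$. The covered blocks are disjoint, and fewer than $m\le\delta|A|$ uncovered points of $A$ remain in the window. Now \eqref{eq:z} gives $|A\cap W^*|\le z_j|A|$.

A passed test covers $m$ new points. A failed test removes more than $\delta m$ points of $A$ from the window. Since $|A|/m\le\max\{r^j,2/\delta\}\le2r^j/\delta$, the loop runs at most $4r^j\delta^{-2}$ tests, of two calls each. Adding the $r$ recursive runs gives the stated bound.
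\end{proof}

Running $\Shrink_h(W)$ repeatedly ends the window game after $O(\log T)$ runs. As $r^h\le r\exp(\sqrt{2\ln r\ln T})$, Lemma~\ref{lem:window} proves the upper bound.

\subsection*{2. The clock adversary}

Put $\delta=1/\ln T$ and $\Lambda=\ln(1/\delta)$. Define $\sigma>1$ by $\phi(\sigma)=\theta-10\delta$, so that $\sigma=\rho-O(\delta)$. Let $n_0=\ln^3T$, and for $j\ge1$ let
\[
n_j=4\sigma^jn_{j-1}/\delta,\qquad \Delta_j=\sigma^{j-1},\qquad \lambda_j=\Lambda/\Delta_j .
\]
Let $h$ be least with $n_h\ge T$, and put $q=\lfloor1/\lambda_{h-1}\rfloor\le T$. We have $\ln n_j=\frac12j^2\ln\sigma+O((j+1)\ln\ln T)$. It follows that $h\ln\sigma\ge\sqrt{2\ln\sigma\ln T}-O(\ln\ln T)$, and so
\begin{equation}
\label{eq:q}
q\ \ge\ \exp\!\big(\sqrt{2\ln\rho\,\ln T}\big)(\log T)^{-O(1)} .
\end{equation}

Give each point $x$ a fair bit $\chi(x)$ and a unit-intensity Poisson process $\Pi_x$ on $(0,\infty)^2$, all independent. A \emph{step} is a query or a prediction on a free point. We simulate the first $q$ steps, at times $0,1,\dots,q-1$. Predictions on pinned points take no time. The step at time $t$ is handled as follows.
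\begin{itemize}[leftmargin=2em]
\item A predicted free point is pinned \emph{directly}, on the side that makes the prediction wrong.
\item For a query, let $A$ and $B$ be the sets of free points that it labels $1$ and $0$, and let $m=\min\{|A|,|B|\}$. If $m\le n_0$, the smaller set is pinned directly to the left. Otherwise the query has \emph{level} $j$, where $n_{j-1}<m\le n_j$. We choose $m$-element sets $A'\subseteq A$ and $B'\subseteq B$ by arrival index, and give their points a \emph{mark of level $j$} that is active during $(t,t+\Delta_j)$. In both cases the answer is the best visible prefix.
\end{itemize}
The \emph{rate} of a point at a given time is the largest $\lambda_j$ among its active marks, or $0$ if it has none. A free point $x$ is pinned at time $s$, with label $\chi(x)$, if $\Pi_x$ has an atom $(s,u)$ with $u$ at most its rate. After the last step we wait until all marks have expired, and then pin the remaining points arbitrarily.

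\begin{lemma}[Legality]
\label{lem:clock}
With probability at least $1-16/T$, all answers are legal.
\end{lemma}

\begin{proof}
If $m\le n_0$, then after the direct pins the sample has only one kind of label on $F$. The error is monotone along the free block, so a visible prefix is optimal.

Now take a query of level $j$ at time $t$, in state $(L,F,R)$, and put $e=b(L)+a(R)$. One of $L$ and $L\cup F$ has error $e+m$. A hidden prefix $P$ has error at least $e+m(1-\mu_{A'}(P)+\mu_{B'}(P))$. It therefore suffices to prove, for every hidden $P$, that
\begin{equation}
\label{eq:ks}
|\mu_{A'}(P)-\mu_{B'}(P)|\le\theta/2=1-1/\alpha .
\end{equation}

\emph{Exceptional points.} Call a point of $A'\cup B'$ exceptional if, at some time in $(t,t+\Delta_j)$, it is pinned directly or has an active mark of level at most $j-2$. For $j=1$ there are none, because no step occurs in $(t,t+1)$. For $j\ge2$ they come from the at most $2\Delta_j$ other steps in $(t-\Delta_j,t+\Delta_j)$. Each such step accounts for at most $2n_{j-2}$ of them. So their number is always at most
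\[
4\Delta_jn_{j-2}=\delta n_{j-1}<\delta m .
\]
Every other point of $A'\cup B'$ has rate in $[\lambda_j,\sigma\lambda_j]$ throughout $(t,t+\Delta_j)$.

\emph{Concentration.} The history up to time $t$ determines $A'$ and $B'$. It does not involve the bits of free points or any atom after time $t$, so these keep their original independent laws. For $C\in\{A',B'\}$, $y\in\{0,1\}$ and $\lambda\in\{\lambda_j,\sigma\lambda_j\}$, let $N(s)$ be the fraction of $x\in C$ that have $\chi(x)=y$ and an atom in $(t,t+s]\times(0,\lambda]$.

The Dvoretzky--Kiefer--Wolfowitz inequality \cite{Mas90} states that the empirical distribution function of $m$ i.i.d.\ variables is uniformly within $\delta$ of the true one, except with probability $2e^{-2m\delta^2}$. Apply it to the waiting time for the first such atom, set to $\infty$ when $\chi(x)\ne y$. Since $m\delta^2\ge\ln T$, all eight choices of $(C,y,\lambda)$ satisfy
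\[
\sup_{s\ge0}\big|N(s)-\tfrac12(1-e^{-\lambda s})\big|\le\delta ,
\]
except with probability $16T^{-2}$. Assume that they do.

Let $0<s<\Delta_j$ and $z=e^{-\lambda_js}$. A non-exceptional point of $C$ is pinned by time $t+s$ if it has an atom in $(t,t+s]\times(0,\lambda_j]$, and only if it has one in $(t,t+s]\times(0,\sigma\lambda_j]$. So the fraction of $C$ pinned to a given side by time $t+s$ lies in
\begin{equation}
\label{eq:band}
\Big[\frac{1-z}{2}-2\delta,\ \frac{1-z^\sigma}{2}+2\delta\Big],
\end{equation}
however the exceptional points are counted. This interval has length at most $\phi(\sigma)/2+4\delta\le\theta/2$.

\emph{Hidden prefixes.} Suppose the last point of $P$ is pinned left at a time $t+s$ with $0<s<\Delta_j$. Almost surely only direct pins are simultaneous. So, on the non-exceptional points of $C$, the set $P$ coincides with the set pinned left by that time, and \eqref{eq:band} gives \eqref{eq:ks}. If the first point of $V\setminus P$ is pinned right at such a time, the same argument applies to $V\setminus P$.

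Otherwise $P$ contains every point pinned left during $(t,t+\Delta_j)$, and no point pinned right during that period. Let $s\uparrow\Delta_j$ in \eqref{eq:band}, so that $z\to\delta$. Both $\mu_C(P)$ and $1-\mu_C(P)$ are then at least $\frac12-\frac52\delta$. The left side of \eqref{eq:ks} is thus at most $5\delta\le\theta/2$.

A union bound over at most $q\le T$ queries completes the proof.
\end{proof}

\subsection*{3. The lower bound}

At most $2qn_{h-2}\le\delta n_{h-1}<\delta T$ points are pinned directly or receive a mark of level at most $h-2$. Every other point always has rate at most $\lambda_{h-1}$. Such a point stays free through all $q$ steps if its process has no atom in $(0,q]\times(0,\lambda_{h-1}]$. This rectangle has area at most one. By Hoeffding's inequality, with probability $1-o(1)$ at least $T/3$ of the $T$ processes avoid it.

On that event free points remain throughout, so the learner does take $q$ steps. Each is a call or a mistake, and hence $M+Q\ge q$. By Lemma~\ref{lem:clock} we can fix such an outcome in which all answers are legal. Lemma~\ref{lem:freeze} and \eqref{eq:q} finish the proof. \qed

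\section{Proof of Theorem~\ref{thm:quad}}
\label{app:quad}

Write $w=a-b$, and let $w^+$ and $w^-$ be its positive and negative parts. The oracle returns the shortest prefix that maximizes $w(P)$. Put
\[
k=\lceil\log_2T\rceil,\quad h=\Big\lfloor\frac{\ln T}{24\ln k}\Big\rfloor,\quad m_{h+1}=\lfloor T^{1/8}\rfloor,\quad m_t=k^3m_{t+1}\quad(1\le t\le h).
\]
For large $T$ we have $m_1\le T^{1/4}$, $k^3\le m_{h+1}$, $k\ge15$ and $1\le h\le k/8$.

\subsection*{1. Equal parts}

\begin{lemma}
\label{lem:parts}
Given at most $k$ nonnegative functions on a finite set $F$, there is a partition of $F$ into $k$ parts such that $|f(G)-f(F)/k|\le k^2\max_Ff$ for every part $G$ and every given function $f$.
\end{lemma}

\begin{proof}
Consider the fractional assignments of points to parts that give each part exactly $f(F)/k$ of each $f$. They form a polytope, which contains the uniform assignment. It is defined by nonnegativity and at most $|F|+k^2$ equations, so a vertex has at most $|F|+k^2$ nonzero coordinates. A vertex therefore splits at most $k^2$ points. Assign those points arbitrarily.
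\end{proof}

\subsection*{2. The adversary}

A predicted free point is pinned so that the prediction is wrong. Queries are grouped into \emph{epochs} of $h$ queries $w_1,\dots,w_h$. To \emph{divide} the free set means to apply Lemma~\ref{lem:parts} to the constant function $1$ and to the functions $w_s^\pm$ of all queries received so far in the current epoch. Query $t$ of an epoch is handled as follows.
\begin{enumerate}[leftmargin=2em]
\item Pin left the $m_t$ free points of most negative weight $w_t$, and pin right the $m_t$ free points of most positive weight. If fewer than $m_t$ free points have a given sign, pin all of those. Let $F_t$ be the remaining free set.
\item Divide $F_t$. Append one part to $L$ and prepend another to $R$. Inside each of these two parts, the points with $w_t>0$ come first.
\item Return the best visible prefix.
\end{enumerate}
An epoch \emph{closes} after $h$ queries, or as soon as the total number of predictions on free points reaches $m_{h+1}$. To close it, divide the free set and pin $k-1$ of the parts left, one after another. The last part is the new free set. The simulation stops after $E=\lfloor\ln T/(4\ln k)\rfloor$ epochs, or after a closing caused by predictions. The remaining points are then pinned arbitrarily.

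Suppose an epoch starts with $n\ge\sqrt T$ free points. Until it closes, at least $(1-2h/k)n-O(m_1)\ge n/2$ points are free. After it closes, at least $n/(2k)-k^2\ge n/k^2$ are free. By induction, each of the first $E$ epochs starts with at least $\sqrt T$ free points, and the learner cannot finish before the simulation stops. Hence $M\ge m_{h+1}$ or $Q\ge hE=\Omega((\log T/\log\log T)^2)$.

\subsection*{3. The answers are those of the declared oracle}

Fix query $s$ of an epoch and write $w=w_s$. Let $P$ be a prefix of the final order that was hidden when this query was answered. It suffices to show that $P$ is not the shortest maximizer of $w$. Let $L_s$ be the left list after step~1, and put
\[
\ell=w(L_s),\qquad u=w^+(F_s),\qquad v=w^-(F_s),\qquad \tau=\max_{F_s}|w| .
\]
Since $L_s\subsetneq P\subseteq L_s\cup F_s$, we have $w(P)\le\ell+u$.

\paragraph{Case I: $\tau=0$.}
Then $P$ ties with the shorter prefix $L_s$.

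\paragraph{Case II: $\tau>0$ and $\max\{u,v\}<m_s\tau$.}
If a point of $F_s$ has weight $-\tau$, then step~1 pinned left $m_s$ points of weight at most $-\tau$. The prefix just before them has value at least $\ell+m_s\tau>\ell+u$. Otherwise a point of $F_s$ has weight $\tau$, and step~1 pinned right $m_s$ points of weight at least $\tau$. The prefix ending with them has value at least $\ell+u-v+m_s\tau>\ell+u$.

\paragraph{Case III: $\tau>0$ and $\max\{u,v\}\ge m_s\tau$.}
Put $\eta=m_{s+1}\tau$. From step~2 of query $s$ through the closing, the epoch cuts $F_s$ into at most $2h+k\le2k$ parts and some \emph{stray} points. Each part, including the next free set, is an interval of the final order. The stray points are those pinned by predictions or by step~1 of later queries. There are at most $m_{h+1}+2\sum_{t=s+1}^hm_t\le4m_{s+1}$ of them.

Give a part cut at query $t\ge s$ the \emph{share} $(1-2/k)^{t-s}/k$. For the closing, take $t$ to be one more than the index of the last query, and let $F_t$ be the set then divided. The shares sum to $1$. For $f\in\{w^+,w^-\}$, Lemma~\ref{lem:parts} and induction on $t$ give
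\[
\big|f(F_t)-(1-2/k)^{t-s}f(F_s)\big|\le(4m_{s+1}+2hk^2)\tau\le5\eta .
\]
So a part $G$ of share $\pi$ has $|f(G)-\pi f(F_s)|\le5\eta/k+k^2\tau\le6\eta/k$.

The prefix $P$ contains the left part of query $s$ and misses its right part. It consists of $L_s$, some stray points, whole parts of total share $y\ge1/k$, and possibly a portion of one later part. Let $\pi$ be the share of that part, or $0$ if there is none. Then $\pi\le(1-2/k)/k$ and $y+\pi\le1-1/k$. The parts contribute a total error of at most $24\eta$, and the stray points at most $4\eta$. Therefore
\[
w(P)\le\ell+y(u-v)+\pi u+28\eta .
\]

If $u\le v$, then
\[
y(u-v)+\pi u\ \le\ \frac{u-v}{k}+\frac uk-\frac{2u}{k^2}\ \le\ \frac uk-\frac{2v}{k^2}.
\]
The prefix ending after the positive points of the left part of query $s$ has value at least $\ell+u/k-\eta$.

If $u>v$, then
\[
y(u-v)+\pi u=(y+\pi)(u-v)+\pi v\ \le\ u-v+\frac vk-\frac{2u}{k^2}.
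\]
The prefix ending after the positive points of the right part of query $s$ has value at least $\ell+u-v+v/k-\eta$.

In both cases some prefix exceeds $w(P)$ by at least $2\max\{u,v\}/k^2-29\eta\ge(2k-29)\eta>0$.

\medskip
Thus the shortest maximizer of each query was visible, and it is the recorded answer. The deterministic learner therefore repeats the simulation on the final order and target, with the declared oracle. \qed

\end{document}
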